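# Asymptotic unimodality of the likelihood in Gaussian deconvolution on a bounded interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximum likelihood for mixtures of unit variance normal densities. The means are restricted to a fixed bounded interval that contains the support of the true mixing distribution. If this support is infinite, then with probability tending to one every local maximum of the $k$-component sample likelihood is global, and the maximizing distribution is unique. This holds simultaneously for all $k$ above a constant that depends only on the interval. Local search with enough components therefore yields the exact nonparametric maximum likelihood estimator on the interval, and one evaluation of the directional derivative certifies it. The conclusion fails for finite mixtures with means interior to the interval. For an arbitrary mixing distribution on the interval we prove an oracle inequality for all local maxima, with a constant that does not depend on $k$.

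## 1 Introduction

Nonparametric maximum likelihood in a mixture model is a convex problem of infinite dimension. Groeneboom, Jongbloed and Wellner (2008) solve it on a grid with their support reduction algorithm, and then leave the grid by moving the support points along the gradient. In their Gaussian deconvolution example this fine tuning turns eight support points into five. Its purpose is to solve the infinite dimensional problem, but as a function of the support points the criterion is no longer convex. Their convergence theorem relies on a global search for a new support point at every iteration. This paper asks what the local search achieves by itself.

Most work on local maxima in mixture models assumes a finite true mixture. Answering a question of Srebro (2007), Jin et al. (2016) constructed bad local maxima of the population likelihood with fixed equal weights. Zhou et al. (2025) prove global convergence of an overparameterized gradient EM algorithm for well separated components. Global convergence of EM with free weights in one dimension is the subject of the preprint arXiv:2612.34252. Logarajah, Knoblauch and Sharrock (2026) exclude spurious minima of a kernel discrepancy from a finitely supported target, by counting zeros for totally positive kernels.

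For the nonparametric maximum likelihood estimator (NPMLE), Polyanskiy and Sellke (2025) prove strong concavity in a data dependent neighbourhood of the solution, for generic data. Zhang and Volgushev (2026) and Han, Shen and Wu (2026) study adaptation properties of this global maximizer.

In deconvolution there is no true number of components, and the last support points of the NPMLE are determined by noise. One might expect many local maxima there. We show that with probability tending to one there are no spurious ones. The assumptions are that the parameter set is a fixed bounded interval, that the true mixing distribution has infinite support in it, and that the number of components exceeds a constant. The statement concerns the sample likelihood and exact optimality. We know of no earlier result of this kind for overfitted mixtures.

In section 2 we state the results. Section 3 contains the main tool, a quantitative form of total positivity of the normal kernel in which the constants do not depend on the order. In section 4 the likelihood equations are linearized. Section 5 proves the oracle inequality, and section 6 the unimodality theorem. In section 7 we return to the gridless algorithm and show that the assumption of infinite support cannot be dropped.

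## 2 Stationary points and local maxima

Fix $R>0$ and let $\Theta=[-R,R]$. Write $\varphi$ for the standard normal density, $f_\theta=\varphi(\cdot-\theta)$ and $f_\mu=\int f_\theta\,d\mu(\theta)$. All mixing measures live on $\Theta$. We observe a sample of size $n$ from $f_*=f_{\mu_*}$, with distribution function $F_*$ and empirical distribution function $\mathbb F_n$. For a probability measure $\mu$ put
$$
\ell(\mu)=\int\log f_\mu\,d\mathbb F_n,\qquad g_\mu(\theta)=\int\frac{f_\theta}{f_\mu}\,d\mathbb F_n-1 .
$$
Up to sign, $g_\mu$ is the directional derivative used in vertex direction algorithms. We have $\int g_\mu\,d\mu=0$ and, by concavity,
$$
\ell(\nu)-\ell(\mu)\le\int g_\mu\,d\nu. \tag{2.1}
$$

Let $\mathcal M_k$ be the set of probability measures on $\Theta$ with at most $k$ support points. The *$k$-component likelihood* is $\ell_k(w,\theta)=\ell(\sum_{i\le k}w_i\delta_{\theta_i})$, for $w$ in the closed simplex and $\theta\in\Theta^k$. Local maxima need not be strict. Note that $\partial\ell_k/\partial\theta_i=w_ig_\mu'(\theta_i)$.

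A finitely supported $\mu$ is *stationary* if $g_\mu=0$ at all its atoms and $g_\mu'=0$ at its atoms in $(-R,R)$. It is *critical* if in addition $a\,g_\mu'(a)\ge0$ at every atom $a=\pm R$. Critical measures are those at which fine tuning of weights and locations comes to rest.

The following notation is attached to a stationary $\mu$ throughout.

- $E\subset\{-R,R\}$ is its set of boundary atoms, and $b(\theta)=\prod_{a\in E}|\theta-a|$.
- $j$ is its number of interior atoms, and $p$ is the monic polynomial with these atoms as zeros.
- $z(\mu)$ is the multiset containing the points of $E$ once and the interior atoms twice. Its size is $m=2j+|E|$.

For a multiset $z$ let $P_z(\zeta)=\prod_{a\in z}(\zeta-a)$. On $\Theta$ we have
$$
q:=bp^2=sP_{z(\mu)},\qquad g_\mu=q\,u,
$$
with a sign $s=\pm1$ determined by $E$ and a smooth function $u$. We call $\mu$ *terminal* if $u(\theta)\le0$ for some $\theta\in\Theta$. A critical measure with a boundary atom is terminal.

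**Lemma 2.1.** *The measure $\mu$ given by a local maximum of $\ell_k$ is critical. Either it is terminal, or it has exactly $k$ atoms, all interior.*

**Proof:** Varying the weights gives $g_\mu(\theta_i)\le0$ for all $i$, with equality if $w_i>0$. Varying the locations then shows that $\mu$ is critical.

Suppose that $u>0$ on $\Theta$. Then all atoms are interior. Since $g_\mu>0$ off the support, every $\theta_i$ is an atom. Suppose $\theta_1=\theta_2=a$. By moving a little weight between components located at $a$, we may assume that $w_1,w_2>0$; the point remains a local maximum. Replacing $\theta_1,\theta_2$ by $a+\tau/w_1$ and $a-\tau/w_2$ changes $\ell_k$ by
$$
\tfrac12\tau^2(w_1^{-1}+w_2^{-1})g_\mu''(a)+O(\tau^3).
$$
This is positive for small $\tau\neq0$, a contradiction. $\Box$

**Theorem 2.1.** *There is an integer $k_1$, depending only on $R$, with the following property. If $\mu_*$ has infinite support contained in $\Theta$, then with probability tending to one $\ell$ has a unique maximizer $\hat\mu$ among the probability measures on $\Theta$, and:*

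*(a) For every stationary $\mu$, the function $g_\mu$ has one strict sign on $\Theta\setminus\operatorname{supp}\mu$. The sign is negative if and only if $\mu=\hat\mu$.*

*(b) For all $k\ge k_1$, every critical measure with exactly $k$ atoms is the unique maximizer of $\ell$ over $\mathcal M_k$.*

*(c) For all $k\ge k_1$, every local maximum of $\ell_k$ is global, and all of them give the same measure. If $k\ge|\operatorname{supp}\hat\mu|$, this measure is $\hat\mu$.*

The second result needs no assumption on $\mu_*$ beyond its living on $\Theta$. Let $H$ be the Hellinger distance and $\kappa_n=\lceil\log n/\log\log n\rceil$.

**Theorem 2.2.** *There are constants $t$ and $C$, depending only on $R$, such that for all $\mu_*$ on $\Theta$, $n\ge3$ and $k>t$,*
$$
\mathbb E\sup_\mu H^2(f_\mu,f_*)\le C\min_{1\le i\le k-t}\left\{\frac in+\inf_{\nu\in\mathcal M_i}\int\frac{(f_\nu-f_*)^2}{f_*}\right\}.
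$$
*The supremum is over all local maxima of $\ell_k$, and the expectation is outer expectation. For $k\ge\kappa_n+t$ the left side is at most $C\kappa_n/n$.*

The rate $\kappa_n/n$ matches the minimax lower bound for this class (Polyanskiy and Wu, 2021).

From now on $C$, $c$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $R$. So does the integer $m_0$, which is enlarged finitely many times.

## 3 Projections of normal densities

For a probability measure $\lambda$ on $\Theta$, let $\mathcal H_\lambda$ be the Hilbert space with inner product $\langle v,w\rangle_\lambda=\int vw/f_\lambda$. In this section we drop the subscript. All constants are uniform in $\lambda$.

For a multiset $z$ of $m$ points of $\Theta$, let $V_z$ be the span of the $f_a$, $a\in z$, with derivatives in $a$ at repeated points. Let $r_{z,\theta}$ be the projection onto $V_z^\perp$ of the divided difference of $a\mapsto f_a$ at the points $z\cup\{\theta\}$. By Newton's interpolation formula,
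$$
f_\theta-P_z(\theta)r_{z,\theta}\in V_z. \tag{3.1}
$$
Put
$$
U_z(\theta,\eta)=\langle r_{z,\theta},r_{z,\eta}\rangle,\qquad e_{z,\theta}=r_{z,\theta}/\|r_{z,\theta}\|,\qquad h_m=U_{0^m}(0,0),
$$
where $a^m$ denotes $m$ copies of the point $a$.

We use a weighted form of the transform of Bargmann (1961). For complex $\zeta$ let $Tv(\zeta)=\int f_\zeta v/f_\lambda$ and $\omega(\zeta)=\pi^{-1}\int e^{-|\zeta-\theta|^2}d\lambda(\theta)$. Plancherel's theorem gives
$$
\int|Tv(\sigma+i\tau)|^2e^{-\tau^2}d\tau=\int e^{-(x-\sigma)^2}|v/f_\lambda|^2(x)\,dx .
$$
Integrating against $\pi^{-1}e^{-(\sigma-\theta)^2}d\sigma\,d\lambda(\theta)$ yields $\int_{\mathbb C}|Tv|^2\omega=\|v\|^2$.

Conversely, an entire function in $L^2(\omega)$ lies in the ordinary Bargmann space centred at some $\theta$. It is therefore of the form $\int f_\zeta\psi$, and the same identity shows that $\psi f_\lambda$ has finite norm. So $T$ maps the complexification of $\mathcal H_\lambda$ isometrically onto the entire functions in $L^2(\omega)$.

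Under $T$, the space $V_z^\perp$ corresponds to the functions $P_zF$, and $\langle v,r_{z,\theta}\rangle=F(\theta)$ when $Tv=P_zF$. Hence $U_z$ is the reproducing kernel of the space of entire functions with norm
$$
|F|_z^2=\int_{\mathbb C}|FP_z|^2\omega .
$$

**Lemma 3.1.** *For all $m\ge0$, $z,z'\in\Theta^m$ and $\theta,\eta\in\Theta$:*

*(i) $U_z(\theta,\eta)\asymp h_m$.*

*(ii) $h_0\lesssim1$, $h_{m+1}\lesssim h_m/(m+1)$ and $h_m\ge C^{-m}/m!$.*

*For $m\ge m_0$, moreover:*

*(iii) $U_z(\theta,\eta)/U_z(\theta,\theta)=1+O(|\theta-\eta|)$ and $\|e_{z,\theta}-e_{z,\eta}\|\lesssim|\theta-\eta|/\sqrt m$.*

*(iv) If $|P_z/P_{z'}-1|\le\delta$ on $\{|\zeta|\ge\sqrt m/3\}$, then $\|e_{z,\theta}-e_{z',\theta}\|\lesssim\delta+e^{-m/2}$.*

**Proof:** Minkowski's inequality gives $|1|_z^2\le e^{C\sqrt m}m!$. This implies the lower bound in (ii).

*Bounded $m$.* The number $U_z(\theta,\eta)$ is a ratio of two determinants of inner products of divided differences. Both are positive, by the basic composition formula and the extended total positivity of the normal kernel (Karlin, 1968). They are continuous in $(z,\theta,\eta,\lambda)$, which ranges over a compact set. This proves (i) and (ii) for bounded $m$. Let $m$ now be large.

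*Localization.* Let $D=\{|\zeta|\le\sqrt m/3\}$. On the annulus $\sqrt m\le|\zeta|\le\sqrt m+1$ we have $|P_{z'}|^2\omega\ge e^{-C\sqrt m}(m/e)^m$. On $D$ we have $|P_z|^2\le e^{C\sqrt m}(m/9)^m$. Cauchy's formula, averaged over the annulus, therefore gives for entire $F$
$$
\sup_D|F|^2\le e^{C\sqrt m}(e/m)^m|F|_{z'}^2,\qquad\int_D|FP_z|^2\omega\le e^{-m}|F|_{z'}^2 . \tag{3.2}
$$
In particular $|F|^2_{0^{m+1}}\ge(m/18)|F|^2_{0^m}$. Since $U_z(\theta,\theta)=\sup_F|F(\theta)|^2/|F|_z^2$, this completes (ii).

*Dependence on $\theta$ and $\eta$.* The function $F=U_z(\theta,\cdot)/U_z(\theta,\theta)$ has minimal norm subject to $F(\theta)=1$. So $|F|_z\le|1|_z$, and (3.2) gives $|F|\le e^{C\sqrt m}$ on $D$.

As in Fejér's argument for extremal polynomials, $F$ has no zero $a$ with $|a|\le\sqrt m/20$. Indeed, $F(\zeta)(\theta-a)/(\zeta-a)$ would equal $1$ at $\theta$ and be bounded by $|F|/2$ outside $D$. By (3.2) it would have a smaller norm.

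Thus $C\sqrt m-\log|F|$ is nonnegative and harmonic on a disc of radius $\sqrt m/20$, and equals $C\sqrt m$ at $\theta$. Harnack's gradient estimate gives $|F'/F|\lesssim1$ on $\Theta$. As $F$ is real on $\Theta$, this proves the first part of (iii). It also gives $U_z(\theta,\theta)\asymp U_z(\theta,\eta)\asymp U_z(\eta,\eta)$.

*Dependence on $z$.* Let $a$ be the mean of $z$. Outside $D$,
$$
\log|P_z(\zeta)/(\zeta-a)^m|=O(m/|\zeta|^2)=O(1),
$$
because the first order terms cancel. By (3.2), $|F|_z\asymp|F|_{a^m}$ for all $F$. Since $\omega(\zeta+a)\asymp|e^{-a\zeta}|^2\omega(\zeta)$, we also have $|F|_{a^m}\asymp|F(\cdot+a)e^{-a\,\cdot}|_{0^m}$. Hence $U_z(a,a)\asymp h_m$, and (i) follows.

*Directions.* The distance from $r_{z,\theta}$ to the line spanned by $r_{z,\eta}$ is $|\theta-\eta|\,\|r_{z\cup\{\eta\},\theta}\|$. The angle between the two vectors is acute by (i). So (i) and (ii) give the second part of (iii).

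In (iv) we may assume that $\delta'=\delta+2e^{-m/2}$ is small. By (3.2), the $L^2(\omega)$ norm of $(P_z-P_{z'})F$ is at most $\delta'|F|_{z'}$. Write $K=U_z(\theta,\cdot)$ and $K'=U_{z'}(\theta,\cdot)$, and let $(\cdot,\cdot)_z$ be the inner product of $|\cdot|_z$. The reproducing property gives, for every $F$,
$$
(F,K-K')_z=(F,K')_{z'}-(F,K')_z=O(\delta')\,|F|_z|K'|_{z'} .
$$
Hence $|K-K'|_z\lesssim\delta'|K'|_{z'}$, so that $\|r_{z,\theta}-r_{z',\theta}\|\lesssim\delta'\|r_{z',\theta}\|$. $\Box$

By (3.1) and (i), every finite nonnegative measure $\nu$ satisfies
$$
\langle e_{z,\theta},f_\nu\rangle=\int P_z\,\gamma_{z,\theta}\,d\nu\quad\text{with }\gamma_{z,\theta}\asymp\sqrt{h_m},\qquad
\operatorname{dist}(f_\nu,V_z)\lesssim\sqrt{h_m}\int|P_z|\,d\nu . \tag{3.3}
$$
If $P_z$ does not change sign on $\Theta$, we obtain the comparison inequality
$$
\int|P_z|\,d\nu\lesssim\int|P_z|\,d\nu'+h_m^{-1/2}\,|\langle e_{z,\theta},f_\nu-f_{\nu'}\rangle| . \tag{3.4}
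$$

We apply this mostly to orthogonal polynomials. Let $\beta_i(\nu)$ be the minimum of $\int P^2d\nu$ over monic $P$ of degree $i$, and let $p_i^\nu$ be a minimizer with zeros in $\Theta$. The following facts are classical (Chihara, 1978). Whenever one of them involves $p_i^\nu$, the measure is assumed to have at least $i$ support points.

**(O1)** We have $\beta_i\le R^2\beta_{i-1}$, and $p_{i+1}=(\theta-\alpha_i)p_i-(\beta_i/\beta_{i-1})p_{i-1}$ with $|\alpha_i|\le R$. The zeros of $p_i^\nu$ weakly interlace those of $p_{i+1}^\nu$, and those of $p_i^{(R\pm\theta)\nu}$.

**(O2)** If $\nu$ has exactly $i$ support points, then $p_{i-1}/p_i=\sum_ac_a/(\theta-a)$, summed over these points, where $c_a=\beta_{i-1}/(\nu\{a\}p_i'(a)^2)$ and $\sum_ac_a=1$.

**(O3)** If $\nu$ is finitely supported with at least $i$ atoms, then some set $A$ of $i$ atoms satisfies $\int P_A^2\,d\nu\le(i+1)\beta_i(\nu)$.

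For (O3), average over $A$ with weights proportional to $\prod_{a\in A}\nu\{a\}$ times the squared Vandermonde determinant of $A$, as in volume sampling. By Heine's formula the average is $(i+1)\beta_i(\nu)$.

The next lemma bounds the curvature of the set of mixtures with a given number of atoms.

**Lemma 3.2.** *Let $E,b,p,j,m$ belong to $\mu$ as in section 2, and let $b\nu$ have exactly $j$ support points. For each such point $a$, let $z^a$ be the multiset formed by $E$, the zeros of $p$ and the other support points of $b\nu$. Then*
$$
\int bp^2\,d\nu\lesssim\frac{\max_a\langle e_{z^a,a},f_\nu-f_\mu\rangle^2}{h_{m-1}\,\beta_{j-1}(b\nu)} .
$$

**Proof:** Let $\tilde p=p_j^{b\nu}$. The polynomial $P_{z^a}$ vanishes on the support of $\mu$ and at all atoms of $\nu$ other than $a$. By (3.3),
$$
\nu\{a\}\,b(a)\,|p(a)\tilde p'(a)|\lesssim h_{m-1}^{-1/2}|\langle e_{z^a,a},f_\nu-f_\mu\rangle| .
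$$
Square this, divide by $\nu\{a\}b(a)\tilde p'(a)^2$, and sum over $a$ using (O2). $\Box$

To use Lemma 3.1(iv) we need a distance between monic polynomials with zeros in $\Theta$. Define
$$
\rho(P,Q)=\sup_{|\zeta|\ge2R+2}|\zeta|\,\Big|\sum_{P(a)=0}\log(1-a/\zeta)-\sum_{Q(a)=0}\log(1-a/\zeta)\Big| ,
$$
counting zeros with multiplicity. This pseudometric is subadditive under products. It is $O(1)$ if $P$ and $Q$ differ by one zero, or if their zeros interlace.

**Lemma 3.3.** *Let $\nu$ have at least $i$ support points. Let $P$ be monic of degree $i$ with zeros in $\Theta$, and suppose that $\int P^2d\nu\le K^2\beta_{i-1}(\nu)$. Then $\rho(P,p_i^\nu)\lesssim\log(1+K)$.*

**Proof:** The polynomial $Q=P-p_i$ has degree less than $i$, and $\int Q^2d\nu\le\int P^2d\nu$. Expand $Q/p_i$ in partial fractions. Apply the Cauchy–Schwarz inequality and (O2) to the $i$-point Gauss quadrature of $\nu$. This gives $|Q/p_i|\le K$ for $|\zeta|\ge R+1$. On this region $\log(P/p_i)$ is an analytic function of $1/\zeta$ that vanishes at infinity and has real part at most $\log(1+K)$. The Borel–Carathéodory inequality finishes the proof. $\Box$

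## 4 The likelihood equations

From here on, inner products, projections and $h_m$ refer to $\lambda=\mu_*$ unless stated otherwise. Define
$$
N(v)=\sup_xe^{-x^2/200}\big(|v/\varphi|+|(v/\varphi)'|\big)(x),\qquad W=\int|\mathbb F_n-F_*|\,e^{x^2/10}dx .
$$
Since $\mathbb E(\mathbb F_n-F_*)^4\lesssim n^{-2}F_*(1-F_*)$, Minkowski's inequality gives $\mathbb EW^4\lesssim n^{-2}$. In particular,
$$
\mathbb P(W>n^{-1/4})\lesssim1/n .
$$

For every $\lambda$, the function $\log(f_\lambda/\varphi)$ is $R$-Lipschitz and is $O(1)$ at zero. Hence $\|v\|_\lambda\lesssim N(v)$. If $\psi$ is a product of at most three factors $v_i/f_{\lambda_i}$, then, integrating by parts for the second bound,
$$
\int|\psi|\,dF_*\lesssim\prod_iN(v_i),\qquad\Big|\int\psi\,d(\mathbb F_n-F_*)\Big|\lesssim W\prod_iN(v_i). \tag{4.1}
$$

The noise is measured by
$$
\xi(v)=\sqrt n\int\frac v{f_*}\,d(\mathbb F_n-F_*),\qquad
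\Xi_m=\sqrt n\,W+\sup\{|\xi(v)|:v\in V_z,\ |z|\le m,\ \|v\|\le1\}.
$$
The variance of $\xi(v)$ is $\|v\|^2-\langle v,f_*\rangle^2$.

**Lemma 4.1.** *Let $m\ge1$. Uniformly in $\lambda$,*
$$
N(v)\le C^m\|v\|_\lambda\quad(v\in V_z,\ |z|=m),\qquad N(f_\mu-f_*)\lesssim\|f_\mu-f_*\|_\lambda^{0.9},
$$
*the latter for every probability measure $\mu$. Moreover $\mathbb E\,\Xi_m^2\lesssim m$.*

**Proof:** Expand $v=\varphi\sum_la_l\mathrm{He}_l/l!$ in Hermite polynomials, with $a_l=\int v\,\mathrm{He}_l$. The bound $|\mathrm{He}_l(x)|\le C^l\sqrt{l!}\,e^{x^2/200}$ gives $N(v)\le\sum_lC^l|a_l|/\sqrt{l!}$. Since $T(\mathrm{He}_lf_\lambda)=\zeta^l$, we have $|a_l|\le C^l\sqrt{l!}\,\|v\|_\lambda$.

If $v\in V_z$ and $l\ge m$, we may replace $\zeta^l$ by its remainder modulo $P_z$. This has degree less than $m$ and, by Newton's formula, coefficients bounded by $C^l$. So $|a_l|\le C^l\sqrt{m!}\,\|v\|_\lambda$, and the first claim follows.

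For $v=f_\mu-f_*$ we also have $|a_l|\le2R^l$. Taking a weighted geometric mean of this bound and $C^l\sqrt{l!}\,\|v\|_\lambda$ gives the second claim.

Finally, let $v$ be a unit vector in $V_z$, and let $v'$ be the part of its series with $l<2m$. Then $N(v-v')\le\sum_{l\ge2m}C^l\sqrt{m!/l!}\lesssim1$. So $\|v'\|\lesssim1$ and $|\xi(v-v')|\lesssim\sqrt nW$. The vector $v'$ lies in the fixed space $V_{0^{2m}}$, on which the squared norm of $\xi$ has expectation at most $2m$. $\Box$

Until the end of section 6 we assume that $n$ is large, and in deterministic arguments that $W\le n^{-1/4}$. For a probability measure $\mu$ write
$$
y=\sqrt n\,(f_*-f_\mu),\qquad\varepsilon_m=(nh_m)^{-1/2}.
$$
By Lemma 3.1(ii), $\varepsilon_{m-1}\lesssim\varepsilon_m/\sqrt m$. Define the linear functional
$$
L(v)=\sqrt n\Big(\int\frac v{f_\mu}\,d\mathbb F_n-\int v\Big)=\langle v,y\rangle_\mu+\sqrt n\int\frac v{f_\mu}\,d(\mathbb F_n-F_*). \tag{4.2}
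$$
Then $L(f_\theta)=\sqrt n\,g_\mu(\theta)$. If $g_\mu$ vanishes on $z$, with multiplicities, then $L=0$ on $V_z$. For stationary $\mu$, (3.1) gives
$$
\sqrt n\,u(\theta)=sL(r_{z(\mu),\theta}). \tag{4.3}
$$

**Lemma 4.2.** *Let $g_\mu$ vanish on a multiset $z$ of size $m$, where $m_0\le m\le4\kappa_n$. Then*
$$
W+N(f_*-f_\mu)\le C^m(m!)^{-1/25}, \tag{4.4}
$$
$$
|L(v)-\langle v,y\rangle-\xi(v)|\le m^{-2}(\|y\|+\sqrt nW)\|v\|\qquad(v\in V_{z\cup\{\theta\}},\ \theta\in\Theta), \tag{4.5}
$$
$$
\|y\|\lesssim\Xi_m+\varepsilon_m^{-1}\int|P_z|\,d(\mu+\mu_*). \tag{4.6}
$$

**Proof:** Work first in $\mathcal H_\mu$. By (4.1), (4.2) and Lemma 4.1, the projection of $f_*-f_\mu$ onto $V_z$ has norm at most $C^mW$. By (3.3), the orthogonal part has norm at most $C^m/\sqrt{m!}$. Since $m!\le n^5$, we have $W\le(m!)^{-1/20}$. Lemma 4.1 now gives (4.4).

The expression inside the absolute value in (4.5) equals
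$$
\sqrt n\int\frac v{f_*}\,\frac{f_*-f_\mu}{f_*}\,\frac{f_*-f_\mu}{f_\mu}\,dF_*+\sqrt n\int\frac v{f_*}\,\frac{f_*-f_\mu}{f_\mu}\,d(\mathbb F_n-F_*).
$$
With $d=\|f_*-f_\mu\|$, its size is at most $\sqrt n\,C^m\|v\|(d+W)^{1.8}$. By (4.4), $C^m(d+W)^{0.8}\le m^{-2}$ for $m\ge m_0$. This proves (4.5).

For (4.6), bound the projection of $y$ onto $V_z$ by (4.5), and the orthogonal part by (3.3). $\Box$

## 5 The risk of a local maximum

For stationary $\mu$ put $I=\int q\,d\mu_*$. With $z=z(\mu)$ we have $f_\mu\in V_z$, so (3.3) gives
$$
s\langle e_{z,\theta},y\rangle\asymp I/\varepsilon_m\qquad(\theta\in\Theta). \tag{5.1}
$$
In (4.3) the signal is thus positive, and of the same order at every $\theta$. Only noise can make $\mu$ terminal.

**Lemma 5.1.** *If $\mu$ is terminal and $m\le4\kappa_n$, then $I\lesssim\Xi_{m+1}\varepsilon_m$ and $\sqrt n\,H(f_\mu,f_*)\lesssim\Xi_{m+1}$. If also $m\ge m_0$, then $\|y\|\lesssim\Xi_{m+1}$.*

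**Proof:** Choose $\theta$ with $u(\theta)\le0$. For $m\ge m_0$, (4.3), (4.5), (4.6) and (5.1) give
$$
0\ge cI/\varepsilon_m-C\,\Xi_{m+1}-Cm^{-2}I/\varepsilon_m .
$$
This bounds $I$, and (4.6) then bounds $\|y\|$.

For $m<m_0$ argue in $\mathcal H_\mu$, using the exact identity (4.2). Its noise term is $O(\sqrt nW)$ on unit vectors of $V_{z\cup\{\theta\}}$. We obtain $I\lesssim W$ and $\|y\|_\mu\lesssim\sqrt nW$.

Both $\|y\|$ and $\|y\|_\mu$ dominate $\sqrt nH(f_\mu,f_*)$. $\Box$

Define the signal to noise ratios
$$
S_i=\beta_i(\mu_*)/\varepsilon_{2i}.
$$
By (O1) and Lemma 3.1(ii), $S_{i+1}\lesssim S_i/(i+1)$ and $S_i^2\lesssim nC^i/(2i)!$. In particular $S_i<1$ for $i\ge\kappa_n$.

**Lemma 5.2.** *There is an integer $t\ge m_0$, depending only on $R$, with the following property. Let $1\le i\le\kappa_n$, and let $\mu$ be stationary with $j\ge i+t$. Choose a set $A$ of $i$ atoms by applying (O3) to $b\mu$. Let $z'$ consist of $E$, of $A$ taken twice, and of any $t$ further interior atoms taken twice. Then*
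$$
\varepsilon_{|z'|}^{-1}\int|P_{z'}|\,d(\mu+\mu_*)\le i^{-2}(S_i+\|y\|),\qquad\|y\|\lesssim\Xi_{2i+2t+2}+i^{-2}S_i .
$$

**Proof:** Applying (3.4) to $(p_i^{\mu_*})^2$ gives $\beta_i(b\mu)\lesssim\beta_i(\mu)\lesssim(S_i+\|y\|)\varepsilon_{2i}$. By (O3), and (3.4) applied to $bP_A^2$,
$$
\int bP_A^2\,d(\mu+\mu_*)\lesssim i\,(S_i+\|y\|)\,\varepsilon_{2i+|E|}.
$$
The first quantity in the lemma is therefore at most
$$
Ci\,(S_i+\|y\|)\prod_{l=1}^t\frac C{i+l}.
$$
Given $c_0>0$, we can fix $t$ so that this is at most $c_0i^{-2}(S_i+\|y\|)$ for every $i\ge1$. Take $c_0$ small, insert the bound in (4.6) for $z'$, and absorb the term in $\|y\|$. $\Box$

**Proof of Theorem 2.2:** Bounded values of $n$ and the event $W>n^{-1/4}$ contribute $O(1/n)$. Let $i\le\min(k-t,\kappa_n)$. By Lemma 2.1, a local maximum either has at least $i+t$ interior atoms, or is terminal with $m\le2i+2t$. Lemmas 5.1 and 5.2 give, in both cases,
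$$
nH^2(f_\mu,f_*)\lesssim\Xi_{2i+2t+2}^2+S_i^2 .
$$
The first term has expectation $O(i)$. For $\nu\in\mathcal M_i$, applying (3.4) to $(p_i^\nu)^2$ gives $S_i\lesssim\sqrt n\,\|f_\nu-f_*\|$. This proves the bound for these $i$.

If $k\ge\kappa_n+t$, the choice $i=\kappa_n$ gives the bound $C\kappa_n/n$. This also covers all $i>\kappa_n$. $\Box$

## 6 Uniqueness of the local maximum

We now prove Theorem 2.1. Let $J$ be the largest $i$ with $S_i\ge i$. All $\beta_i(\mu_*)$ are positive, so $J\to\infty$ as $n\to\infty$. Also
$$
J<\kappa_n,\qquad S_i\gtrsim J\quad(i\le J),\qquad S_{J+1}<J+1 .
$$
We assume that $J$ is large and put $\Lambda=J^{1/50}$.

For measures with at most $J$ atoms, the signal dominates the noise. We shall see that stationary measures have at most $J+O(1)$ atoms. In the remaining window, $u$ is close to a positive function times a single random variable, and this variable is rarely near zero.

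### The exceptional event

Let $\mathcal W=\{l:2J-4\le l\le2J+2t+4\}$. Call a multiset $z$ *regular* if
$$
|z|\in\mathcal W\quad\text{and}\quad\rho\big(P_z,(p_J^{\mu_*})^2\big)\le\Lambda .
$$
For each $l\in\mathcal W$ fix a regular $z_l$ of size $l$, by adding or deleting boundedly many zeros of $(p_J^{\mu_*})^2$. Put $e_l=e_{z_l,0}$ and $\xi_l=\xi(e_l)$. The vectors $e_l$ are not random. By Lemma 3.1,
$$
\|e_{z,\theta}-e_{|z|}\|\lesssim\Lambda/\sqrt J\qquad(z\text{ regular},\ \theta\in\Theta). \tag{6.1}
$$

For each $E$ and $j$ with $m=2j+|E|\in\mathcal W$, let $\nu_{E,j}$ minimize $\|f_\nu-f_*\|$ over the nonnegative measures supported on $E$ and at most $j$ further points of $\Theta$. Put $\sigma_{E,j}=\sqrt n\,\|f_{\nu_{E,j}}-f_*\|$.

For $\nu=\nu_{E,j}$, the first order conditions say that $f_\nu$ is the projection of $f_*$ onto $V_{z(\nu)}$. Thus
$$
f_*-f_\nu=\int P_{z(\nu)}(\eta)\,r_{z(\nu),\eta}\,d\mu_*(\eta). \tag{6.2}
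$$
By Lemma 3.1(i), $\langle f_*-f_\nu,f_\theta\rangle$ is $|P_{z(\nu)}(\theta)|$ times a positive function. So the fit improves if an unused point receives mass, or if a free boundary atom moves inward. Consequently $\nu$ has exactly $E$ as its set of boundary atoms, and exactly $j$ interior atoms.

**Lemma 6.1.** *With probability at least $1-C/\Lambda$, all of the following hold.*

*(G1) $W\le n^{-1/4}$ and $\Xi_{5J}\le\Lambda\sqrt J$.*

*(G2) $\Lambda^{-1}\le|\xi_l|\le\Lambda$ for all $l\in\mathcal W$.*

*(G3) $|\sigma_{E,j}\pm\xi_m|\ge\Lambda^{-1}$ whenever $m=2j+|E|\in\mathcal W$.*

*(G4) $|\xi(e_{z,\theta})-\xi_{|z|}|\le J^{-1/3}$ for all regular $z$ and all $\theta\in\Theta$.*

**Proof:** Markov's inequality gives (G1) and the upper bound in (G2).

By (3.3), the variance of $\xi_l$ lies in $[1/2,1]$. By Lemma 4.1, its summands have third absolute moment at most $C^J=n^{o(1)}$. The Berry–Esseen theorem gives $\sup_a\mathbb P(|\xi_l-a|<1/\Lambda)\lesssim1/\Lambda$. Since $\mathcal W$ has boundedly many elements, (G2) and (G3) follow.

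For (G4), fix $l$ and divide the pairs $(z,\theta)$, with $z$ regular of size $l$, into $O(J^9)$ cells. We do this so that within a cell $\theta$ and the first four power sums of $z$ vary by at most $1/J$. For two members of a cell, expanding the logarithm gives $P_z/P_{z'}=1+O(J^{-3/2})$ on $|\zeta|\ge\sqrt l/3$. By Lemma 3.1, $\|e_{z,\theta}-e_{z',\theta'}\|\lesssim J^{-3/2}$. This difference lies in a space $V_{z''}$ with $|z''|\le5J$. So under (G1), $\xi(e_{z,\theta})$ varies by $O(\Lambda/J)$ within a cell.

Choose a representative of each nonempty cell. By (6.1), Lemma 4.1 and Rosenthal's inequality,
$$
\mathbb E|\xi(e_{z,\theta}-e_l)|^{70}\lesssim(\Lambda/\sqrt J)^{70}+n^{-34}C^J .
$$
By Markov's inequality and a union bound, all representatives satisfy $|\xi(e_{z,\theta}-e_l)|\le\frac12J^{-1/3}$, except with probability $O(1/J)$. $\Box$

The next lemma supplies the regular multisets that we need.

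**Lemma 6.2.** *Suppose that for some $i\in\{J-2,J-1,J\}$ the measure $\nu$ has at least $i$ support points and $\sqrt n\,\|f_\nu-f_*\|\lesssim S_i$. Then $\rho(p_l^{b\nu},p_J^{\mu_*})\lesssim1$ for every boundary factor $b$ and every $l$ with $|l-J|\le t+3$, provided that $b\nu$ has at least $l$ support points.*

**Proof:** Two applications of (3.4) give
$$
\int(p_i^\nu)^2d\mu_*\lesssim\beta_i(\nu)+\beta_i(\mu_*)\lesssim\beta_i(\mu_*)\lesssim\beta_{i-1}(\mu_*).
$$
By Lemma 3.3, $\rho(p_i^\nu,p_i^{\mu_*})\lesssim1$. The claim follows after boundedly many interlacing steps from (O1). $\Box$

The rest of the proof is deterministic. We assume (G1)–(G4), and that the observations are distinct. Let $\mu$ be stationary and $z=z(\mu)$.

### Step 1: $j\le J+t+1$

Suppose not, and apply Lemma 5.2 with $i=J+1$. It gives $\|y\|\lesssim\Lambda\sqrt J\le S_J$. By (O3) and Lemma 3.3, $\rho(P_A,p_{J+1}^{b\mu})\lesssim\log J$. By Lemma 6.2, the multiset $z'$ is therefore regular.

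There is an interior atom $\theta$ outside $z'$, and $L(e_{z',\theta})=0$. By (3.3) and Lemma 5.2, $|\langle e_{z',\theta},y\rangle|\lesssim1/J$. Now (4.5) gives $|\xi(e_{z',\theta})|\lesssim1/J$, contradicting (G2) and (G4).

In particular $m\le2J+2t+4\le4\kappa_n$.

### Step 2: if $\mu$ has at most $J$ atoms, then $u>0$

Since $b^2\lesssim b$,
$$
I\gtrsim\int(bp)^2d\mu_*\ge\beta_{j+|E|}(\mu_*)\gtrsim J\varepsilon_m .
$$
If $\mu$ were terminal, Lemma 5.1 would give $I\lesssim\Lambda\sqrt J\,\varepsilon_m$. This is impossible for large $J$.

### Step 3: an upper bound for $u$

Put $B=\beta_{j-1}(b\mu_*)$ and $B_\mu=\beta_{j-1}(b\mu)$. We show that, if $m$ exceeds a constant depending only on $R$,
$$
\sup_\Theta|u|\lesssim m^{1/6}\sqrt{h_mh_{m-1}}\;B_\mu . \tag{6.3}
$$

Let $\pi_1=p_{j-1}^{b\mu}$ and $\pi_2=p_{j-2}^{b\mu}$. Let $\Delta$ be the largest of the three numbers $|\langle e_{z',0},y\rangle|$, where $z'$ is the multiset of zeros of $b\pi_1^2$, of $b\pi_2^2$ or of $b(p_{j-1}^{b\mu_*})^2$. By (3.4),
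$$
B\le\int b\pi_1^2\,d\mu_*\lesssim B_\mu+\Delta\varepsilon_{m-2},\qquad B_\mu\lesssim B+\Delta\varepsilon_{m-2}, \tag{6.4}
$$
and $\int b\pi_2^2\,d\mu_*\lesssim\beta_{j-2}(b\mu)+\Delta\varepsilon_{m-2}$. The recurrence (O1) expresses $p=p_j^{b\mu}$ in $\pi_1$ and $\pi_2$, and yields
$$
I+\int b\pi_1^2\,d\mu_*\lesssim B+\Delta\varepsilon_{m-2}. \tag{6.5}
$$
By (4.6), $\Delta\le\|y\|\lesssim\Lambda\sqrt J+I/\varepsilon_m$. Since $\varepsilon_{m-2}\lesssim\varepsilon_m/m$, inserting (6.5) and absorbing gives
$$
\|y\|\lesssim\Lambda\sqrt J+B/\varepsilon_m . \tag{6.6}
$$

*Case 1: $\mu$ has at most $J$ atoms.* As in Step 2, $B\gtrsim\beta_{j+|E|}(\mu_*)\gtrsim J\varepsilon_m$. So $\|y\|\lesssim B/\varepsilon_m$ and $\Delta\varepsilon_{m-2}\lesssim B/m$. By (6.4), $B_\mu\gtrsim B$. By (4.3) and (4.5), $|u|\lesssim h_mB$. This proves (6.3).

*Case 2: $\mu$ has more than $J$ atoms.* Now $m\ge2J$ and $j\ge J-1$. By (6.6), $\|y\|\lesssim S_i$ for $i=\min(J,j-1)$. So Lemma 6.2 applies to $\mu$, and trivially to $\mu_*$. Hence $z$, the multisets obtained by deleting up to four of its points, and the three multisets defining $\Delta$ are all regular.

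Let $z'$ be any regular multiset with $m-4\le|z'|<m$. Choose $z''\cup\{\theta''\}\subset z$ with $|z''|=|z'|$. Then $L(e_{z'',\theta''})=0$. From (4.5), (G2), (G4) and (6.1) we get
$$
|\langle e_{z',\theta},y\rangle|\lesssim\Lambda\big(1+\|y\|/\sqrt J\big)\qquad(\theta\in\Theta). \tag{6.7}
$$
Together with (6.6), this gives
$$
\Delta\varepsilon_{m-2}\lesssim\Lambda^2J^{-1/2}\varepsilon_{m-1}+B/J. \tag{6.8}
$$

Next we bound $B$ from below. Take the numbers $c_a$ of (O2) for the measure $b\mu$. Write $z-a$ for $z$ with one copy of $a$ removed, and put
$$
v=\sum_ac_a\frac{r_{z-a,a}}{U_{z-a}(a,a)} .
$$
By (3.1) and Lemma 3.1(iii),
$$
\langle v,f_\theta\rangle=\sum_ac_a\frac{P_z(\theta)}{\theta-a}\big(1+O(|\theta-a|)\big)=s\,(bp\pi_1)(\theta)+O(q(\theta)).
$$
This vanishes on the support of $\mu$. By (6.5), therefore, $|\langle v,y\rangle|\lesssim\sqrt n\,(B+\Delta\varepsilon_{m-2})$.

On the other hand, $v$ is a positive combination of the vectors $e_{z-a,a}\in V_z$, with total coefficient of order $h_{m-1}^{-1/2}$. By (4.5), (6.6) and (G4), each of these vectors satisfies
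$$
\langle e_{z-a,a},y\rangle=-\xi_{m-1}+O(J^{-1/3}+B/\varepsilon_m).
$$
Comparing the two estimates and using (6.8), we find
$$
|\xi_{m-1}|\lesssim B/\varepsilon_{m-1}+\Lambda^2J^{-1/2}+J^{-1/3}.
$$
By (G2),
$$
\varepsilon_{m-1}\lesssim\Lambda B. \tag{6.9}
$$

Now (6.8) gives $\Delta\varepsilon_{m-2}\lesssim\Lambda^3J^{-1/2}B$. Hence $I\lesssim B\lesssim B_\mu$, by (6.4) and (6.5). By (4.3), (4.5), (5.1), (G2) and (G4),
$$
|u|\lesssim h_m(B+\Lambda\varepsilon_m)=h_mB+\Lambda\sqrt{h_mh_{m-1}}\,\varepsilon_{m-1}\lesssim\Lambda^2\sqrt{h_mh_{m-1}}\,B_\mu .
$$
This proves (6.3).

### Step 4: $u$ has no zero in $\Theta$

By Step 2 we may assume that $\mu$ has more than $J$ atoms. Suppose that $u(\theta)=0$. Lemma 5.1 gives $\|y\|\lesssim\Lambda\sqrt J$. Since $L(e_{z,\theta})=0$ and $f_\mu\in V_z$, (4.5) and (G4) give
$$
s\sqrt n\,\langle e_{z,\theta},f_*\rangle=-s\xi_m+O(J^{-1/3}). \tag{6.10}
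$$
We show that the left side is close to the nonrandom number $\sigma=\sigma_{E,j}$.

Let $\nu=\nu_{E,j}$. The measure $\mu$ competes in the definition of $\nu$, so $\sigma\le\|y\|$. Thus Lemma 6.2 applies to $\nu$, and $z(\nu)$ is regular. By (6.2), $f_*-f_\nu$ is a positive mixture of the vectors $se_{z(\nu),\eta}$. By (6.1), all of these lie within $O(\Lambda/\sqrt J)$ of $se_{z,\theta}$. Therefore
$$
s\sqrt n\,\langle e_{z,\theta},f_*\rangle=\sigma\big(1+O(\Lambda/\sqrt J)\big)+s\sqrt n\,\langle e_{z,\theta},f_\nu\rangle . \tag{6.11}
$$
By (3.3), the last term is nonnegative and of order $\varepsilon_m^{-1}\int q\,d\nu$. So (6.10) and (G2) imply $\sigma\lesssim\Lambda$.

By (3.4), $B\lesssim\beta_{j-1}(b\nu)+\sigma\varepsilon_{m-2}$. In view of (6.9), this gives $\beta_{j-1}(b\nu)\gtrsim B$.

The multisets $z^a$ of Lemma 3.2 are regular, by Lemma 6.2 for $\mu$ and for $\nu$. By (6.7),
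$$
\sqrt n\,|\langle e_{z^a,a},f_\nu-f_\mu\rangle|\le\sigma+|\langle e_{z^a,a},y\rangle|\lesssim\Lambda^2 .
$$
Lemma 3.2 and (6.9) now give
$$
\varepsilon_m^{-1}\int q\,d\nu\lesssim\frac{\Lambda^4\varepsilon_{m-1}^2}{\varepsilon_mB}\lesssim\frac{\Lambda^5}{\sqrt J}.
$$
Combining this with (6.10) and (6.11), we obtain $|\sigma+s\xi_m|\lesssim J^{-1/3}$. This contradicts (G3).

### Step 5: global optimality

Let $\mu$ be stationary with exactly $k$ atoms, all interior, so that $m=2k$. We show that $\mu$ is the unique maximizer of $\ell$ over $\mathcal M_k$, provided that $k$ is at least a constant $k_1$ depending only on $R$.

Suppose that $\nu\in\mathcal M_k$, $\nu\ne\mu$ and $\ell(\nu)\ge\ell(\mu)$. Put $v=f_\nu-f_\mu$, $d=\|v\|>0$ and $\psi=v/f_\mu$. The vector $v$ lies in a space $V_{z'}$ with $|z'|\le m$, so $N(v)\le C^md$. We have
$$
\psi^2-\frac{v^2}{f_*^2}=\frac v{f_\mu}\,\frac v{f_*}\Big(\frac{f_*-f_\mu}{f_\mu}+\frac{f_*-f_\mu}{f_*}\Big).
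$$
For large $m$, (4.1) and (4.4) therefore give
$$
\int\psi^2d\mathbb F_n\ge\tfrac34d^2,\qquad\Big|\int\psi^3d\mathbb F_n\Big|\le C_1^md^3 .
$$

Let $\tau=\min\{1,C_1^{-m}/(3d)\}$. By concavity of $\ell$ and the inequality $\log(1+x)\le x-x^2/2+x^3/3$,
$$
0\le\ell(\mu+\tau(\nu-\mu))-\ell(\mu)\le\tau\int g_\mu\,d\nu-\tfrac14\tau^2d^2 .
$$
Using (3.4) for $p^2$, we get
$$
\tau d^2\le4\sup|u|\int p^2d\nu\lesssim d\,\sup|u|/\sqrt{h_m}. \tag{6.12}
$$
By (4.1)–(4.4), $\sup|u|/\sqrt{h_m}\le C^m(m!)^{-1/25}$. For large $m$ this forces $\tau=1$.

Now (3.4), (6.12) and (6.3) give
$$
B_\mu\lesssim\beta_{k-1}(\nu)+d/\sqrt{h_{m-2}}\lesssim\beta_{k-1}(\nu)+m^{-1/3}B_\mu .
$$
So $\beta_{k-1}(\nu)\gtrsim B_\mu>0$. In particular $\nu$ has exactly $k$ atoms, and Lemma 3.2 applies. Together with (6.12) and (6.3) it gives
$$
d^2\lesssim\frac{\sup|u|}{h_{m-1}B_\mu}\,d^2\lesssim m^{-1/3}d^2 .
$$
This is impossible when $k\ge k_1$ and $k_1$ is large enough.

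### Conclusion

By Step 4, every stationary measure has either $u>0$ throughout $\Theta$ or $u<0$ throughout $\Theta$.

If $u<0$, then $\mu$ maximizes $\ell$ by (2.1), and every other maximizer is concentrated on $\operatorname{supp}\mu$. By strict concavity of the logarithm, all maximizers have the same density values at the observations. There are fewer than $n$ atoms, so by total positivity these values determine the weights. Hence $\mu$ is the only maximizer.

Conversely, a finitely supported maximizer exists (Lindsay, 1995). It is stationary with $g_\mu\le0$, so it has $u<0$. This proves the uniqueness of $\hat\mu$ and part (a). It also shows that $\hat\mu$ is the only terminal measure.

A critical measure either has a boundary atom, and is then terminal, or has only interior atoms. So (b) follows from Step 5. Part (c) follows from (b) and Lemma 2.1. $\Box$

**Remark.** The proof bounds the exceptional probability by $CJ^{-1/50}$, and shows that outside the exceptional event $J<|\operatorname{supp}\hat\mu|\le J+t+3$. Since $J<\kappa_n$, this bound decreases very slowly. Theorem 2.1 is an asymptotic statement, whereas Theorem 2.2 holds for every $n\ge3$. Neither theorem covers an unrestricted parameter set.

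## 7 The gridless algorithm

Theorem 2.1 removes the global search for a new support point from the vertex direction scheme.

---

**Vertex direction algorithm with local search only**

**Input:** a critical measure $\mu$ with $k\ge k_1$ atoms.

1. Choose any $\theta\in\Theta\setminus\operatorname{supp}\mu$.
2. If $g_\mu(\theta)<0$, stop.
3. Add $\theta$ to the support. Fine tune weights and locations to any critical measure with larger likelihood, and return to 1.

---

**Corollary 7.1.** *On the event of Theorem 2.1, the algorithm stops at $\hat\mu$ after exactly $|\operatorname{supp}\hat\mu|-k$ insertions. Every iterate is the maximum likelihood estimator for its number of components.*

**Proof:** By (a), the stopping rule is met exactly at $\hat\mu$. At every other iterate $g_\mu(\theta)>0$, so the likelihood can be increased. By (b), an iterate with $l$ atoms is the unique maximizer over $\mathcal M_l$. The next iterate must then have $l+1$ atoms. The iterate equals $\hat\mu$ exactly when $l=|\operatorname{supp}\hat\mu|$. $\Box$

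The corollary counts insertions. It does not bound the number of gradient steps needed to reach a critical measure.

Finally we show that Theorem 2.1 needs infinite support.

**Proposition 7.1.** *Let $\mu_*$ consist of $k_0<\infty$ atoms, all interior to $\Theta$. With probability bounded away from zero as $n\to\infty$, every $\ell_k$ with $k>k_0$ has a local maximum that is not global.*

**Proof:** Let $\mu$ maximize $\ell$ over $\mathcal M_{k_0}$. This compact parametric model is identifiable at $\mu_*$ up to labelling, and has nonsingular information there. So the atoms of $\mu$ are $\sqrt n$-consistent. With probability tending to one, $\mu$ is stationary with $k_0$ interior atoms, and $I=O_P(1/n)$.

Use (4.2) and (4.3), with projections in $\mathcal H_\mu$. The signal term is $O_P(\sqrt nI)=o_P(1)$. In the noise term, the integrand depends smoothly on the weights and atoms of $\mu$. By (4.1) it may be replaced by its limit. Hence
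$$
\sqrt n\,u(\theta)=\xi(r_{z(\mu_*),\theta})+o_P(1).
$$
Fix distinct $\theta,\eta$ outside the support of $\mu_*$. The vectors $r_{z(\mu_*),\theta}$ and $r_{z(\mu_*),\eta}$ are linearly independent and orthogonal to $f_*$. So $\sqrt n\,(u(\theta),u(\eta))$ has a nondegenerate normal limit, and the event $g_\mu(\theta)<0<g_\mu(\eta)$ has positive limiting probability.

On this event, place the $k-k_0$ spare components at $\theta$ with weight zero. A nearby parameter gives a measure $(1-\tau)\mu'+\tau\nu$, where $\mu'\in\mathcal M_{k_0}$ and $g_{\mu'}<0$ on the support of $\nu$. By (2.1), its likelihood is at most $\ell(\mu')\le\ell(\mu)$. So we have a local maximum. It is not global, because $g_\mu(\eta)>0$. $\Box$
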